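# Granular Instrumental Variables with Moving Market Shares: Identification and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that granular instrumental variables (GIVs) identify a separate demand elasticity for every entity when the factor loadings, the idiosyncratic variances and the number of latent factors are all unknown. The identifying variation is the movement of market shares that trading itself produces. In a continuous-time market with $n$ entities and $r\le n-2$ factors, the second moments of a single sample path determine all the elasticities, and hence the aggregate multiplier, at every date. Elasticities and loadings may drift, variances may depend on size, and shocks may be Gaussian. Identification can fail if $r=n-1$ or if idiosyncratic variances are inversely proportional to size. With fixed shares and constant parameters, second moments give no positive lower bound on the multiplier. We construct a uniformly consistent estimator of the elasticity paths and, for constant coefficients, a $T^{1/2}$-consistent IV estimator with conventional robust standard errors.

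## 1 Introduction

The effect of a demand shock on a price depends on the elasticities of those who must absorb it. In most markets these participants differ from one another, and all of them respond to aggregate shocks that the researcher cannot see. Households, pension funds and dealers in the stock market are a leading example. An entity that buys when the price falls may have elastic demand, or it may be unusually exposed to the shock that moved the price. Estimating an aggregate multiplier requires telling these explanations apart.

Gabaix and Koijen (2024) proposed using the idiosyncratic shocks of large entities as instruments, building on the granular hypothesis of Gabaix (2011). With a common elasticity and known factor loadings, suitable contrasts of the observed quantities contain only idiosyncratic shocks. Such granular instrumental variables (GIVs) underlie the estimate of the equity market multiplier in Gabaix and Koijen (2023).

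Subsequent work relaxes one of these two requirements while keeping the other. Banafti and Lee (2022) and Ramachandran (2026) estimate the loadings in large panels. Hahn, He, Liao, and Zhou (2026) recover the instruments with a fixed number of entities, under a common elasticity and a common idiosyncratic variance. In the other direction, Qian (2023) identifies entity-specific coefficients when the factor structure is known. He also proves, in a model with fixed sizes, that identification fails when coefficients and loadings are both unknown, and concludes that one of them must be restricted unless further structure is imposed. Baumeister and Hamilton (2023) estimate heterogeneous elasticities by likelihood methods, without a general identification theorem.

Applications call for both relaxations at once. Hahn et al. (2026) reject their twelve-sector specification and attribute the rejection to heterogeneous elasticities. Their multiplier rises from about five to about nine when homogeneity is imposed only on the six largest sectors. It is therefore important to know whether the multiplier can be learned without assuming that any two entities are alike.

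This paper shows that it can. Our starting point is a feature of the model of Hahn et al. (2026): market shares vary over time, although their moment conditions average this variation away. Shares must vary, because they are the accumulation of past trades. As they move, so does the weight of each entity's shock in the price. A valid instrument remains valid at every share vector, whereas an invalid one cannot keep up the appearance of validity. It is then enough that a granular instrument *exists*, and one exists for every entity when $n\ge r+2$.

Our main result, Theorem 1, makes this precise in a model in which no parameter need be constant. Elasticities and loadings follow unknown paths that are smoother than Brownian motion. Factor covariances and idiosyncratic variances are stochastic, and the latter may depend on size through unknown functions. Under these conditions and a regularity condition on the variances, the entire path of every elasticity is identified from one realization of prices and holdings. We use neither non-Gaussianity nor a rank condition on the loadings, and instrument relevance is not assumed. The result requires at most one more entity than Hahn et al. (2026) need under homogeneity. Twelve sectors can accommodate ten factors.

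We also locate the limits of the result. Identification can fail when $n=r+1$. If idiosyncratic volatility is proportional to $(\text{size})^{-\alpha}$ with $0\le\alpha\le1/2$, identification holds at all parameter values exactly when $\alpha<1/2$. This is the granular case, in which a large entity is not merely a diversified collection of small ones. When shares are held fixed, we find the exact identified set. It is one sheet of a hyperboloid, along which the multiplier approaches zero.

For estimation, we first give a uniformly consistent estimator of the elasticity paths. When elasticities and loadings are constant, we then construct one instrument per entity from a singular value decomposition. The resulting IV estimator is $T^{1/2}$-consistent, and estimating the instrument does not affect its limit distribution. Neither procedure requires the number of factors or a model for the variances.

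The approach is related to identification through heteroskedasticity (Sentana and Fiorentini, 2001; Rigobon, 2003; Lewis, 2021). That literature relies on changes in the variances of structural shocks under constant coefficients. Here the structural variances may be constant and the coefficients may change. The instruments are of the leave-one-out type considered by Gabaix and Koijen (2024, Online Appendix D.9), but with unknown weights. The proof uses pathwise covariation in the manner of Föllmer (1981), and a repeated differentiation familiar from proofs of Hörmander's theorem (Norris, 1986).

Section 2 explains the mechanism in discrete time. Section 3 presents the general model and the results on identification and inference. Section 4 treats failures of identification, fixed shares and elastic supply, and Section 5 concludes. The Appendix contains the algorithm and all proofs.

*Notation.* We write $\mathbf I_n$ for the identity matrix, $\mathbf 1_n$ for the vector of ones, $e_i$ for the $i$th coordinate vector, and $\operatorname{col}(A)$ for the column space of $A$. The subscript $-i$ deletes row $i$. The open simplex is $\mathcal S\equiv\{s\in(0,1)^n:\mathbf 1_n^\top s=1\}$. The quadratic covariation of two continuous semimartingales is $[\cdot,\cdot]$, and its time derivative is their *spot covariance*. For a function $H$ on $[0,1]$, $\Delta_tH\equiv H(t/T)-H((t-1)/T)$. Time intervals are closed and have positive length. Throughout, $n\ge3$ is fixed and $K$ is a generic constant.

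## 2 A Discrete-Time Illustration

Consider an asset in fixed supply, with

$$y_t=\phi p_t+w_t,\qquad w_t=\lambda\eta_t+u_t,\qquad S_t^\top y_t=0. \tag{1}$$

Here $y_t\in\mathbb R^n$ contains the growth rates of holdings, $p_t$ is the price change, and $S_t\in\mathcal S$ contains the predetermined market shares. The elasticities $\phi_1,\dots,\phi_n$ are nonzero and satisfy $S_t^\top\phi<0$. The $n\times r$ loading matrix $\lambda$ is unknown. For this section only, suppose that

$$\operatorname{Var}(w_t\mid S_t)=\Sigma\equiv\lambda\Omega\lambda^\top+D$$

is constant, with $D$ diagonal and positive definite. Market clearing gives

$$p_t=k_t^\top w_t,\qquad k_t\equiv\kappa_tS_t,\qquad \kappa_t\equiv-(S_t^\top\phi)^{-1}, \tag{2}$$

where $\kappa_t$ is the aggregate multiplier.

Let $x_{i,t}\equiv(y_{-i,t}^\top,p_t)^\top$. A candidate elasticity $\phi_i^*$ and a candidate instrument $\gamma^\top x_{i,t}$, with $\gamma\ne0$, are compatible with the data if

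$$\operatorname{Cov}(y_{i,t}-\phi_i^*p_t,\ \gamma^\top x_{i,t}\mid S_t)=0. \tag{3}$$

Write $\gamma=(a_{-i}^\top,\,-a^\top\phi-\theta)^\top$, where $a\in\mathbb R^n$ has $a_i=0$. This is a linear bijection between $\gamma$ and $(a,\theta)$, under which $\gamma^\top x_{i,t}=a^\top w_t-\theta p_t$. With $\delta_i\equiv\phi_i^*-\phi_i$, the left side of (3) is

$$(e_i-\delta_ik_t)^\top\Sigma(a-\theta k_t)=c\,k_t^\top\Sigma k_t-k_t^\top\Sigma b+\rho, \tag{4}$$

where

$$c=\delta_i\theta,\qquad b=\delta_ia+\theta e_i,\qquad\rho=e_i^\top\Sigma a. \tag{5}$$

If $n\ge r+2$, the rows of $\lambda_{-i}$ are linearly dependent. Hence some $a\neq0$ has $a_i=0$ and $a^\top\lambda=0$, and the true elasticity solves (3) with this $a$ and $\theta=0$. The researcher cannot compute this instrument, which depends on the loadings and the other elasticities. The next lemma shows that this does not matter.

**Lemma 1.** *Let $\Sigma$ be positive definite and let $\phi$ have no zero entries.*

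*(i) If $c\,s^\top\Sigma s+(\phi^\top s)\,s^\top\Sigma b+\rho(\phi^\top s)^2=0$ for all $s$ in a nonempty open subset of $\mathcal S$, then*

$$c=0\qquad\text{and}\qquad\Sigma b=-\rho\phi. \tag{6}$$

*(ii) If (6) holds for the coefficients in (5), with $a_i=0$ and $(a,\theta)\ne0$, then $\delta_i\in\{0,-\phi_i\}$. If also $b=0$, then $\delta_i=0$.*

The expression in part (i) is (4) multiplied by $(\phi^\top s)^2$. Thus, if the support of $S_t$ has an interior point, $\phi_i$ is the only nonzero value that solves (3) for *any* instrument. When the residual and the instrument both contain the price, their covariance includes the variance of the price, which is quadratic in $k_t$. When only the residual contains the price, the covariance includes a term linear in $k_t$. At a single share vector these terms can be offset by the constant $\rho$. Once shares move, they can be offset only at the artificial value $\phi_i^*=0$.

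The constancy of $\Sigma$ is restrictive, since volatility changes over time and depends on size. Moreover, shares need not be stationary, so the moments in (3) need not be estimable by long-run averages. The next section addresses both issues.

## 3 Moving Shares in a General Model

Time $\tau$ runs over $[0,1]$. Let $Y$ denote the cumulative growth of holdings and $P$ the cumulative price change. The model is

$$dY=\phi(\tau)\,dP+dW,\qquad dW=\mu(\tau)\,d\tau+\lambda(\tau)\,d\eta+D(\tau)^{1/2}dB, \tag{7}$$

$$dS_i=S_i\,dY_i\quad(i\le n),\qquad S(\tau)\in\mathcal S. \tag{8}$$

Equation (8) is the accounting identity for shares under fixed supply. It implies $S^\top dY=0$. We suppress the argument $\tau$ when no confusion can arise.

We call a function $H$ *slow* on an interval if it is continuous and $\sum_t\|\Delta_tH\|^2\to0$ as $T\to\infty$, where the sum covers the increments within the interval. Continuous functions of finite variation are slow, as are Hölder functions of order above $1/2$. A continuously differentiable function of slow functions is slow.

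### 3.1 Identification

**Assumption 1.** *(i) On a filtered probability space, $P$ is a continuous semimartingale, $B$ is an $n$-dimensional standard Brownian motion, and $\eta$ is an $r$-dimensional continuous local martingale with spot covariance $\Omega$ and $[\eta,B]=0$. The processes $\Omega$ and $D$ are continuous and adapted, $D$ is diagonal and positive definite, and $\mu$ is progressively measurable and locally bounded. (ii) The processes $\phi$ and $\lambda$ are adapted and have slow paths. At all dates, $S^\top\phi<0$ and $\phi_i\ne0$ for each $i$.*

Assumption 1(i) is the usual GIV restriction that idiosyncratic shocks are uncorrelated with one another and with the factors. The drift $\mu$ absorbs fixed effects and predictable rebalancing. Assumption 1(ii) lets elasticities and loadings evolve, but not as erratically as holdings. Individual demand curves may slope upward.

As in (2),

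$$dP=k^\top dW,\qquad k\equiv\kappa S,\qquad\kappa\equiv-(S^\top\phi)^{-1},$$

and $W$ has the positive definite spot covariance $\Sigma\equiv\lambda\Omega\lambda^\top+D$.

**Assumption 2.** *(i) $D_{jj}(\tau)=\sigma_j^2(\tau)\,h_j(S_j(\tau))$, where each $h_j$ is a positive real-analytic function on $(0,1)$ that is either constant or not rational. (ii) The vector $X$ that collects the $\sigma_j^2$ and the entries of $\Omega$ is a continuous semimartingale with $[X,B]=0$.*

A constant $h_j$ is Gibrat's law. Assumption 2(i) also covers the size–variance laws $h_j(s)=s^{-2\alpha_j}$ with $0\le\alpha_j<1/2$; see Stanley et al. (1996) and Gabaix (2011). Assumption 2(ii) allows the variances to be constant, to have their own innovations, or to respond to the factors. It excludes an instantaneous response to idiosyncratic shocks other than through size. Assumption 2 serves as a rank condition on the process that generates the data. We do not impose it on competing explanations of those data.

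The path of $Z\equiv(Y^\top,P)^\top$ reveals its spot covariance $C$. A candidate elasticity path $\phi^*$ implies the shock covariance

$$\Sigma^*\equiv(\mathbf I_n,-\phi^*)\,C\,(\mathbf I_n,-\phi^*)^\top=(\mathbf I_n-\delta k^\top)\,\Sigma\,(\mathbf I_n-k\delta^\top),\qquad\delta\equiv\phi^*-\phi. \tag{9}$$

We say that $\phi^*$ is *admissible with $m$ factors* if it is slow, $S^\top\phi^*<0$, and there is a slow $n\times m$ matrix function $\lambda^*$ such that, at every date,

$$\Sigma^*=\lambda^*\Omega^*\lambda^{*\top}+D^* \tag{10}$$

for some positive semidefinite $\Omega^*$ and some positive definite diagonal $D^*$. These two matrices may depend on time and on the realized data in any way. Admissibility depends only on the observed path, so uniqueness of the admissible path implies identification in the usual sense.

The key step is that a single path of shares is as informative as the open set in Lemma 1.

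**Lemma 2.** *Under Assumptions 1 and 2, the following holds on one event of probability one. Let $I$ be any interval, let $c$ and $b$ be slow on $I$, and let $\rho$ be a linear combination of the coordinates of $X$ with slow coefficients. If*

$$c\,k^\top\Sigma k-k^\top\Sigma b+\rho=0\quad\text{on }I,$$

*then (6) holds on $I$, and $b_j=0$ on $I$ for every $j$ such that $h_j$ is not constant.*

Let $m_i(\tau;\phi_i^*,\gamma)$ denote the spot covariance of $dY_i-\phi_i^*dP$ and $\gamma^\top dZ_{-i}$. It is computed from $C(\tau)$ and is the counterpart of (3).

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability one.*

*(i) Let $\phi_i^*$ and $\gamma$ be slow on an interval $I$, with $\gamma$ nowhere zero. If $m_i(\cdot\,;\phi_i^*,\gamma)=0$ on $I$, then $\phi_i^*(\tau)\in\{\phi_i(\tau),0\}$ for every $\tau\in I$.*

*(ii) If $n\ge r+2$, then $\phi$ is the only path without zero entries that is admissible with $n-2$ factors.*

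*If no $h_j$ is constant, the value $0$ can be omitted in (i), and the words "without zero entries" can be omitted in (ii).*

Theorem 1 identifies every $\phi_i(\tau)$, and therefore $\kappa(\tau)$, at every date. There is no exceptional set of loadings or variance levels, and the researcher needs to know only that $r\le n-2$.

**Remark 1.** The proof of part (ii) applies to any subinterval of $[0,1]$, however short. Nothing needs to be stable over a long period.

### 3.2 Estimation and inference

We observe $z_t\equiv(y_t^\top,p_t)^\top$ for $t\le T$, where $y_{i,t}\equiv\Delta_t\log S_i$ and $p_t\equiv\Delta_tP$, and let $T\to\infty$. This approximation is intended for data in which shares change little in each period but appreciably over the sample. Since $\log S_i$ and $Y_i$ differ only by a constant and a drift, the sampled process has spot covariance $C$. As before, $x_{i,t}\equiv(y_{-i,t}^\top,p_t)^\top$.

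Let $\Theta\subset\mathbb R\setminus\{0\}$ be a compact set that contains all values of the elasticities. Define $(\check\phi_i,\check\gamma)$ as a minimizer of

$$\max_{m\le T}\Big|\sum_{t\le m}\big(y_{i,t}-\phi_i^*(t/T)\,p_t\big)\,\gamma(t/T)^\top x_{i,t}\Big|+T^{-1/4}\big(\operatorname{Lip}(\phi_i^*)+\operatorname{Lip}(\gamma)\big). \tag{11}$$

The minimum is over Lipschitz functions $\phi_i^*$ with values in $\Theta$ and $\gamma$ with values in the unit sphere, and $\operatorname{Lip}$ denotes the Lipschitz constant. A minimizer exists by the Arzelà–Ascoli theorem.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $n\ge r+2$, the paths of $\phi$ and $\lambda$ are Lipschitz, and the rank of $\lambda_{-i}(\tau)$ does not depend on $\tau$. Then*

$$\sup_{\tau\in[0,1]}|\check\phi_i(\tau)-\phi_i(\tau)|\to_p0.$$

For inference we take the coefficients to be constant, as is customary in applications, while the variances remain stochastic.

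**Assumption 3.** *(i) $\phi$ and $\lambda$ are constant. (ii) For each $i$ with constant $h_i$, there is almost surely a date at which either $\Sigma_{ii}(\Sigma^{-1}\phi)_i\ne\phi_i$, or $\Sigma_{ij}=0$ for all $j\ne i$.*

Assumption 3(ii) ensures that the moment conditions are informative to first order. For any given value of $\Sigma(0)$, it excludes at most $n$ hyperplanes of elasticity vectors. It is vacuous if no $h_i$ is constant.

Algorithm 1 in Appendix A estimates the space of valid instruments for entity $i$ and forms a time-varying combination $\zeta_{i,t}$ of them. The estimator and its variance estimator are

$$\hat\phi_i\equiv\frac{\sum_{t\le T}\zeta_{i,t}y_{i,t}}{\sum_{t\le T}\zeta_{i,t}p_t},\qquad
\hat V_{ij}\equiv T\,\frac{\sum_{t\le T}\zeta_{i,t}\hat w_{i,t}\,\zeta_{j,t}\hat w_{j,t}}{\big(\sum_{t\le T}\zeta_{i,t}p_t\big)\big(\sum_{t\le T}\zeta_{j,t}p_t\big)}, \tag{12}$$

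where $\hat w_{i,t}\equiv y_{i,t}-\hat\phi_ip_t$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold and $n\ge r+2$. Then $T^{1/2}(\hat\phi-\phi)$ converges stably in law to a vector that is conditionally $N(0,V)$, where the random matrix $V$ is given in (B.3) and has positive diagonal entries. Moreover, $\hat V\to_pV$. In particular, for each $i$,*

$$\frac{\hat\phi_i-\phi_i}{(\hat V_{ii}/T)^{1/2}}\to_dN(0,1).$$

The variance formula in (12) is the ordinary heteroskedasticity-robust one, with $\zeta_{i,t}$ treated as observed. The multiplier at share vector $S$ is estimated by $\hat\kappa=-(S^\top\hat\phi)^{-1}$. When $S^\top VS>0$, the delta method gives the standard error $\hat\kappa^2(S^\top\hat VS/T)^{1/2}$.

## 4 Sharpness and Extensions

### 4.1 Identification failure with too few entities or without granularity

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) Let $r=n-1$. Suppose that at every date $\Omega$ is positive definite and any $n-1$ rows of $\lambda$ are linearly independent. Then, almost surely, every slow path in some uniform neighborhood of $\phi$ is admissible with $r$ factors.*

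*(ii) Let $r=1$, $\lambda=\mathbf 1_n$, $\phi=-\kappa^{-1}\mathbf 1_n$, $\Omega=\omega^2$ and $D_{jj}=\sigma^2/S_j$, for positive constants $\kappa$, $\omega$ and $\sigma$. Then, for any $n$, the path $-(\kappa^*)^{-1}\mathbf 1_n$ is admissible with one factor whenever*

$$0<\kappa^*\le\kappa\,(1+\omega^2/\sigma^2)^{1/2}.$$

Part (i) applies whether or not the true process satisfies Assumption 2. Hence $n\ge r+2$ is the exact threshold for a researcher who leaves the variances unrestricted.

Part (ii) is the boundary case $\alpha=1/2$ of the size–variance law, in which each entity behaves like a sum of independent small parts. The shares follow a Wright–Fisher diffusion, which remains in $\mathcal S$ under a sufficiently strong inward drift. They move, but their movements leave the multiplier undetermined, even among models of the same parametric form.

### 4.2 Fixed shares and unrestricted volatility

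We next find everything that can be learned from the covariance matrix at one date. The calculation uses only (7) and $S^\top dY=0$, so it also applies when (8) is replaced by market clearing at fixed weights. Define

$$\sigma_S\equiv(S^\top\Sigma S)^{1/2},\qquad v\equiv\Sigma S/\sigma_S,\qquad\ell\equiv\lambda\Omega^{1/2}.$$

**Assumption 4.** *$r\ge1$, and at every date: (i) $\Omega$ is positive definite; (ii) after any row of $(\lambda,DS)$ is deleted, the remaining rows contain two disjoint nonsingular $(r+1)\times(r+1)$ submatrices.*

This is the row-deletion condition of Anderson and Rubin (1956), applied to the loadings augmented by $DS$. It requires $n\ge2r+3$.

**Theorem 5.** *Suppose that Assumptions 1 and 4 hold.*

*(i) Fix a date and a vector $\phi^*$ with $S^\top\phi^*<0$. Then $\Sigma^*$ is the sum of a positive definite diagonal matrix and a positive semidefinite matrix of rank at most $r$ if and only if*

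$$\phi^*=\phi-\frac{\ell\xi+\big((1+\|\xi\|^2)^{1/2}-1\big)v}{\kappa\sigma_S}\qquad\text{for some }\xi\in\mathbb R^r. \tag{13}$$

*The diagonal matrix is then $D$. As $\xi$ ranges over $\mathbb R^r$, the multiplier $-(S^\top\phi^*)^{-1}$ ranges over*

$$\big(0,\ \kappa\sigma_S/(S^\top DS)^{1/2}\big]. \tag{14}$$

*(ii) If the orthogonal projection onto $\operatorname{col}((\lambda,DS))$ is slow on no interval, then $\phi$ is the only path that is admissible with $r$ factors.*

With fixed weights and constant parameters, all dates carry the same information. Then (13) and (14) are the sharp identified sets based on second moments. This quantifies the non-identification found by Qian (2023). The upper end of (14) is price volatility divided by the volatility of the size-weighted idiosyncratic shock. For a bound on price impact in terms of investor disagreement, see van der Beck, Bretscher, and Fu (2025).

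The absence of a lower bound matters for the inelastic-markets hypothesis. Take a common elasticity, $\lambda=\mathbf 1_n$, $D=\sigma^2\mathbf I_n$, and $n\ge5$ distinct fixed weights. For $\xi\ge0$, the economies in (13) have one factor, the same homoskedastic idiosyncratic shocks, and negative elasticities that are affine in size. Their multipliers cover $(0,\kappa]$. No test based on second moments can distinguish them from the homogeneous economy. Theorem 1 shows that this ambiguity disappears once the weights are allowed to follow holdings.

Part (ii) does not use Assumption 2. At the cost of more entities and a known $r$, it allows the variances to depend on shares and past shocks in any way, provided that $DS$ keeps changing direction relative to the loadings.

### 4.3 Model with elastic supply

Let holdings $q_i>0$ satisfy $dq_i=q_i\,dY_i$, and replace (8) by

$$S_i=q_i\Big/\sum_{j\le n}q_j,\qquad S^\top dY=\pi(\tau)\,dP+d\varepsilon, \tag{15}$$

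where the supply elasticity $\pi$ is adapted and slow. We modify Assumptions 1 and 2 in two ways. The conditions on $\eta$ and its spot covariance now apply to $(\eta^\top,\varepsilon)^\top$, so the supply shock may be correlated with the factors. The two inequalities in Assumption 1(ii) now apply to $\phi-\pi\mathbf 1_n$. As in Gabaix and Koijen (2024), the first column of $\lambda$ is $\mathbf 1_n$.

Call a slow pair $(\phi^*,\pi^*)$ admissible if $\phi^*-\pi^*\mathbf 1_n$ satisfies those two inequalities and the implied spot covariance of $(dY-\phi^*dP,\ S^\top dY-\pi^*dP)$ has the form

$$\operatorname{diag}(\lambda^*,1)\,\Omega^*\operatorname{diag}(\lambda^*,1)^\top+\operatorname{diag}(D^*,0). \tag{16}$$

Here $\lambda^*$ is slow and has $n-2$ columns, the first of which is $\mathbf 1_n$, and $\Omega^*$ and $D^*$ are restricted as in (10).

**Theorem 6.** *Under these conditions, if $n\ge r+2$, then $(\phi,\pi)$ is almost surely the only admissible pair.*

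## 5 Conclusion

GIV analyses have had to choose between heterogeneous elasticities and unknown factor loadings. The choice can be avoided by using the movement of market shares. When there are at least two more entities than factors, and variances satisfy a granularity condition, that movement reveals both the instruments and the elasticities. When shares are treated as fixed, the same second moments cannot exclude an almost perfectly elastic market.

Our results are asymptotic, and precision in a given application will depend on how far the shares have traveled. We have not studied finite-sample performance, inference when shares move very little, or the best attainable rate for time-varying elasticities.

## Appendix

### A Implementation

**Algorithm 1 (instrument for entity $i$).**

**Step 1.** Let $\hat G_y$ and $\hat G_p$ be the $T\times n$ matrices whose $m$th rows are $T^{-1/2}\sum_{t\le m}y_{i,t}x_{i,t}^\top$ and $T^{-1/2}\sum_{t\le m}p_tx_{i,t}^\top$. Let $\tilde\phi_i$ minimize the smallest singular value of $\hat G_y-\phi_i^*\hat G_p$ over $\phi_i^*\in\Theta$.

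**Step 2.** Compute the singular value decomposition of $\hat G_y-\tilde\phi_i\hat G_p$, and retain the singular values above $T^{-1/4}$. Let $\hat N$ and $\hat\Pi$ project onto the orthogonal complements of the retained left and right singular vectors, respectively. Set $\hat U\equiv\hat N\hat G_p\hat\Pi$, with $m$th row $\hat U_m^\top$.

**Step 3.** Set $\hat g_t\equiv T^{-1/2}\sum_{m\ge t}\hat U_m$ and $\zeta_{i,t}\equiv\hat g_t^\top x_{i,t}$, and compute (12).

### B Proofs of the Main Results

**Proof of Lemma 1.** (i) The expression is a quadratic form in $s$. It vanishes on an open cone, and hence on $\mathbb R^n$. Evaluating it at $s\ne0$ with $\phi^\top s=0$ gives $c=0$. What remains is $(\phi^\top s)\,s^\top(\Sigma b+\rho\phi)=0$ for all $s$, so $\Sigma b=-\rho\phi$.

(ii) Suppose that $\delta_i\ne0$. Then $c=0$ gives $\theta=0$, so $a\ne0$ and $b=\delta_ia\ne0$. Hence $\delta_i\Sigma a=-\rho\phi$ with $\rho\ne0$. The $i$th coordinate of this equation is $\delta_i\rho=-\rho\phi_i$, so $\delta_i=-\phi_i$. *Q.E.D.*

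**Proof of Lemma 2.** Work on the event of Lemma C.1. For $s\in\mathcal S$, define

$$\Sigma(\tau,s)\equiv\lambda\Omega\lambda^\top+\operatorname{diag}\big(\sigma_j^2h_j(s_j)\big)_{j\le n},$$

$$F(\tau,s)\equiv c\,s^\top\Sigma(\tau,s)s+(\phi^\top s)\,s^\top\Sigma(\tau,s)b+\rho(\phi^\top s)^2.$$

This function has the form (C.1), and by hypothesis $F(\tau,S(\tau))=0$ on $I$. Lemma C.1 gives $F=0$ on $I\times\mathcal S$.

Fix $\tau\in I$. We can write

$$F(\tau,s)=\sum_{j\le n}L_j(s)\,s_jh_j(s_j)+Q(s),\qquad L_j(s)\equiv\sigma_j^2\,(c\,s_j+b_j\phi^\top s),$$

where $Q$ is quadratic. If $h_j$ is not constant, then $s\mapsto sh_j(s)$ is not rational, and Lemma C.2 gives $L_j=0$ on $\mathcal S$. Thus $ce_j+b_j\phi=0$. Since $\phi$ has no zero entries, $b_j=0$.

It follows that $F(\tau,\cdot)$ does not involve the nonconstant $h_j$. It is therefore unchanged when $\Sigma(\tau,s)$ is replaced by the fixed matrix $\Sigma(\tau,S(\tau))=\Sigma(\tau)$. Lemma 1(i) now yields (6). *Q.E.D.*

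**Proof of Theorem 1.** (i) Associate $(a,\theta)$ with $\gamma$ as in Section 2. Then $m_i$ equals (4), with the coefficients (5). The functions $c$ and $b$ are slow. Since $a_i=0$, we have $\rho=e_i^\top\lambda\Omega\lambda^\top a$, which is linear in $X$ with slow coefficients. Lemma 2 and Lemma 1(ii) give the claim. If no $h_j$ is constant, then $b=0$ and so $\delta_i=0$.

(ii) The true path is admissible, after adding zero columns to $\lambda$ if necessary. Let $\phi^*$ be admissible with loadings $\lambda^*$. Fix $i$ and an interval, and let $d\le n-2$ be the largest rank of $\lambda^*_{-i}$ on that interval. On some subinterval $I$, a fixed $d\times d$ minor of $\lambda^*_{-i}$ is nonzero, so its $d$ columns span $\operatorname{col}(\lambda_{-i}^*)$.

Add one more row of $\lambda^*_{-i}$ to this minor, which is possible because $d<n-1$. Let $a$ contain the signed $d\times d$ minors of the resulting $(d+1)\times d$ matrix in the corresponding positions, and zeros elsewhere. If $d=0$, take $a=e_j$ for some $j\ne i$. On $I$, the function $a$ is slow and satisfies

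$$a\ne0,\qquad a_i=0,\qquad a^\top\lambda^*=0. \tag{B.1}$$

By (10), $e_i^\top\Sigma^*a=0$. This says that $m_i(\cdot\,;\phi_i^*,\gamma)=0$ on $I$ for $\gamma=(a_{-i}^\top,-a^\top\phi^*)^\top$. Part (i) gives $\phi_i^*=\phi_i$ on $I$. Such subintervals cover a dense subset of $[0,1]$, and both paths are continuous. *Q.E.D.*

**Proof of Theorem 2.** We first construct a Lipschitz instrument. Because $\lambda_{-i}$ is Lipschitz and has constant rank, the orthogonal projection onto the null space of $\lambda_{-i}^\top$ is Lipschitz. This null space is nontrivial because $n\ge r+2$. Divide $[0,1]$ into finitely many intervals on which the projection varies by at most $1/2$ in operator norm. Start from a nonzero null vector at $0$ and, on each interval, project the value reached at its left endpoint. This gives a Lipschitz, nowhere zero function $a$ with $a_i=0$ and $a^\top\lambda=0$. Let $\gamma^0$ be $(a_{-i}^\top,-a^\top\phi)^\top$ scaled to unit length.

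Define

$$M(\phi_i^*,\gamma)\equiv\sup_{\tau\le1}\Big|\int_0^\tau m_i(u;\phi_i^*,\gamma)\,du\Big|,$$

so that $M(\phi_i,\gamma^0)=0$. Let $\mathcal E_T$ be as in Lemma C.3, and put

$$\epsilon_T\equiv T^{-1/2}\sup_\tau\|\mathcal E_T(\tau)\|+T^{-1}\sup_\tau\|C(\tau)\|=O_p(T^{-1/2}).$$

By summation by parts, the first term of (11) differs from $M(\phi_i^*,\gamma)$ by at most $K(1+\operatorname{Lip}(\phi_i^*)+\operatorname{Lip}(\gamma))\epsilon_T$. Write $\check L$ and $L^0$ for the sums of the Lipschitz constants of $(\check\phi_i,\check\gamma)$ and $(\phi_i,\gamma^0)$. Comparing (11) at these two pairs gives

$$M(\check\phi_i,\check\gamma)+T^{-1/4}\check L\le T^{-1/4}L^0+K(2+L^0+\check L)\epsilon_T.$$

Every subsequence has a further subsequence along which $T^{1/4}\epsilon_T\to0$ almost surely. Along it, $\limsup\check L\le L^0$ and $M(\check\phi_i,\check\gamma)\to0$. By the Arzelà–Ascoli theorem the estimators are relatively compact in the uniform norm. Every limit point is Lipschitz and has $M=0$. By Theorem 1(i) and $0\notin\Theta$, its first component is $\phi_i$. *Q.E.D.*

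**Proof of Theorem 3.** Fix $i$. Identify $o\in\mathbb R^T$ with the function equal to $T^{1/2}o_m$ on $((m-1)/T,m/T]$. This is an isometry into $L^2[0,1]$. The $T\times n$ matrices of Algorithm 1 become operators from $\mathbb R^n$ to $L^2[0,1]$, and $\hat N$ extends to the projection in $L^2[0,1]$ with the same null space. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Hilbert–Schmidt inner product and norm. Define

$$(A\gamma)(\tau)\equiv[W_i,\gamma^\top Z_{-i}](\tau),\qquad(G\gamma)(\tau)\equiv[P,\gamma^\top Z_{-i}](\tau),\qquad\hat A\equiv\hat G_y-\phi_i\hat G_p.$$

By Lemma C.3, $\hat A-A$ and $\hat G_p-G$ are $O_p(T^{-1/2})$. Since $n\ge r+2$, $\ker A\ne\{0\}$. Let $\Pi$ project onto $\ker A$, let $N$ project onto the orthogonal complement of the range of $A$, and set $U\equiv NG\Pi$.

*Step 1: $NG\gamma\ne0$ for every nonzero $\gamma\in\ker A$.* Otherwise $G\gamma=A\dot\gamma$ for some $\dot\gamma$. Associate $(a,\theta)$ with $\gamma$ and $(\dot a,\dot\theta)$ with $\dot\gamma$. Differentiating in $\tau$ gives

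$$\theta\,k^\top\Sigma k-k^\top\Sigma b+\rho=0,\qquad b\equiv a+\dot\theta e_i,\qquad\rho\equiv e_i^\top\Sigma\dot a.$$

By Lemma 2, $\theta=0$ and $\Sigma b=-\rho\phi$. Hence $a\ne0$ and $b\ne0$, so $\rho$ never vanishes. In particular, at every date $\Sigma_{ij}\ne0$ for some $j\ne i$.

Because $A\gamma=0$ and $\theta=0$, we have $e_i^\top\Sigma a=0$. The $i$th coordinate of $\Sigma b=-\rho\phi$ is therefore $\dot\theta\Sigma_{ii}=-\rho\phi_i$. Thus $b_i=\dot\theta\ne0$, and $h_i$ is constant by Lemma 2. Also $\dot\theta=b_i=-\rho(\Sigma^{-1}\phi)_i$. It follows that $\Sigma_{ii}(\Sigma^{-1}\phi)_i=\phi_i$ at every date, which contradicts Assumption 3(ii).

*Step 2: the preliminary estimator.* Almost surely,

$$\inf\big\{\|A\gamma-\delta_iG\gamma\|/|\delta_i|:\ \|\gamma\|=1,\ \phi_i+\delta_i\in\Theta,\ \delta_i\ne0\big\}>0. \tag{B.2}$$

If not, take a sequence along which the ratio tends to zero and $(\delta_i,\gamma)$ converges. Its limit satisfies $A\gamma=\delta_iG\gamma$. By Theorem 1(i), the limit has $\delta_i=0$ and $\gamma\in\ker A$. Since $NA=0$, each ratio in the sequence is at least the corresponding $\|NG\gamma\|$. The limit therefore has $NG\gamma=0$, contrary to Step 1.

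Singular values are Lipschitz functions of an operator, and the smallest singular value of $A$ is zero. By the definition of $\tilde\phi_i$, the smallest singular value of $A-(\tilde\phi_i-\phi_i)G$ is $O_p(T^{-1/2})$. Then (B.2) gives $\tilde\phi_i-\phi_i=O_p(T^{-1/2})$.

*Step 3: linearization.* We now have $\hat G_y-\tilde\phi_i\hat G_p=A+O_p(T^{-1/2})$. With probability approaching one, Algorithm 1 retains exactly $\operatorname{rank}(A)$ singular values. The smallest nonzero singular value of $A$ provides an almost surely positive gap. Singular subspaces move by at most a constant times the perturbation divided by this gap (Wedin, 1972). Hence $\hat\Pi-\Pi$, $\hat N-N$ and $\hat U-U$ are $O_p(T^{-1/2})$.

Interchanging the sums in Step 3 of Algorithm 1 gives

$$\sum_t\zeta_{i,t}p_t=\langle\hat U,\hat G_p\rangle=\|\hat U\|^2,\qquad\hat\phi_i-\phi_i=\langle\hat U,\hat A\rangle/\|\hat U\|^2.$$

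Since $NA=0$ and $A\Pi=0$,

$$\langle\hat U,A\rangle=\langle\hat U,\hat NA\hat\Pi\rangle=\langle\hat U,(\hat N-N)A(\hat\Pi-\Pi)\rangle=O_p(T^{-1}).$$

Step 1 implies $U\ne0$. Therefore

$$T^{1/2}(\hat\phi_i-\phi_i)=\|U\|^{-2}\langle U,T^{1/2}(\hat A-A)\rangle+o_p(1).$$

*Step 4: the limit.* Restore the index $i$, and regard $U_i$ as a function with values in $\mathbb R^n$. Let $\beta_i\equiv(e_i^\top,-\phi_i)^\top$. Let $g_i(\tau)\in\mathbb R^{n+1}$ be $\int_\tau^1U_i(u)\,du$ with a zero inserted in position $i$. By Lemma C.3(i) and integration by parts, $T^{1/2}(\hat\phi_i-\phi_i)$ converges stably, jointly over $i$, to

$$\|U_i\|^{-2}\int_0^1\beta_i^\top\,d\mathcal E(\tau)\,g_i(\tau).$$

These variables are conditionally centered Gaussian, with covariances

$$V_{ij}=\frac{\int_0^1\big\{(\beta_i^\top C\beta_j)(g_i^\top Cg_j)+(\beta_i^\top Cg_j)(g_i^\top C\beta_j)\big\}\,d\tau}{\|U_i\|^2\,\|U_j\|^2}. \tag{B.3}$$

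We have $\beta_i^\top C\beta_i=\Sigma_{ii}>0$. The null space of $C$ is spanned by $(S^\top,0)^\top$, whose $i$th entry is nonzero. Thus $g_i^\top Cg_i>0$ wherever $g_i\ne0$, and so $V_{ii}>0$.

*Step 5: the variance estimator.* By the Cauchy–Schwarz inequality, $\hat g_t$ with a zero inserted differs from $g_i(t/T)$ by $o_p(1)$, uniformly in $t$. Also $\hat\phi\to_p\phi$ and $T\sum_t\|z_t\|^4=O_p(1)$. Approximate each continuous function $g_i$ uniformly by step functions and apply Lemma C.3(ii). This shows that $T\sum_t\zeta_{i,t}\hat w_{i,t}\zeta_{j,t}\hat w_{j,t}$ converges in probability to the numerator of (B.3) plus

$$\int_0^1(\beta_i^\top Cg_i)(\beta_j^\top Cg_j)\,d\tau.$$

Since $U=U\Pi$, the vector $\int_\tau^1U_i(u)\,du$ belongs to $\ker A$ for every $\tau$. Hence $\beta_i^\top Cg_i=0$, and the additional term vanishes. Thus $\hat V\to_pV$. The last claim follows from stable convergence. *Q.E.D.*

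**Proof of Theorem 4.** (i) Let $a$ be the vector of signed maximal minors of $\lambda$. It is continuous, has no zero entries, and spans the orthogonal complement of $\operatorname{col}(\lambda)$. Given $\phi^*$, define $D^*_{jj}\equiv(\Sigma^*a)_j/a_j$. The symmetric matrix $\Sigma^*-D^*$ annihilates $a$. It therefore equals $\lambda\Omega^*\lambda^\top$, where

$$\Omega^*\equiv(\lambda^\top\lambda)^{-1}\lambda^\top(\Sigma^*-D^*)\lambda(\lambda^\top\lambda)^{-1}.$$

Both $D^*$ and $\Omega^*$ are continuous in $(\tau,\delta)$, and they equal $D$ and $\Omega$ at $\delta=0$. By compactness, they are positive definite and $S^\top\phi^*<0$ when $\sup_\tau\|\delta\|$ is small.

(ii) Here $\Sigma S=(\omega^2+\sigma^2)\mathbf 1_n$ and $\delta k^\top=(1-\kappa/\kappa^*)\mathbf 1_nS^\top$. Substituting in (9) gives

$$\Sigma^*=D+\big\{(\omega^2+\sigma^2)(\kappa/\kappa^*)^2-\sigma^2\big\}\mathbf 1_n\mathbf 1_n^\top.$$

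The term in braces is nonnegative on the stated range. *Q.E.D.*

**Proof of Theorem 5.** (i) Put $v^*\equiv v-\kappa\sigma_S\delta$ and $R\equiv\ell\ell^\top-vv^\top$. Expanding (9) gives

$$\Sigma^*=D+R+v^*v^{*\top}. \tag{B.4}$$

Since $v=(DS+\ell\ell^\top S)/\sigma_S$, the matrix $(\ell,v)$ equals $(\lambda,DS)$ times a nonsingular matrix. Moreover, $R=(\ell,v)J(\ell,v)^\top$, where $J\equiv\operatorname{diag}(\mathbf I_r,-1)$.

Suppose that $\Sigma^*=D^*+\Lambda^*$, with $D^*$ diagonal and $\operatorname{rank}(\Lambda^*)\le r$. Then $R$ and $\Lambda^*-v^*v^{*\top}$ agree off the diagonal, and both have rank at most $r+1$. We now follow Anderson and Rubin (1956). For each $i$, Assumption 4 provides disjoint index sets of size $r+1$, not containing $i$, that select a nonsingular submatrix of $R$. Adding row $i$ and column $i$ produces a minor that vanishes for both matrices. This minor contains only one diagonal entry, and that entry has a nonzero cofactor. The two matrices therefore have the same $(i,i)$ entry, and so $D^*=D$.

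It remains to determine when $R+v^*v^{*\top}$ is positive semidefinite with rank at most $r$. If $v^*\notin\operatorname{col}((\ell,v))$, its rank is $r+2$. Otherwise write $v^*=\ell\xi+\xi_0v$ and $\bar\xi\equiv(\xi^\top,\xi_0)^\top$. Then

$$R+v^*v^{*\top}=(\ell,v)(J+\bar\xi\bar\xi^\top)(\ell,v)^\top,\qquad\det(J+\bar\xi\bar\xi^\top)=\xi_0^2-1-\|\xi\|^2.$$

The rank is at most $r$ exactly when $\xi_0^2=1+\|\xi\|^2$. In that case $J+\bar\xi\bar\xi^\top$ is singular and has a positive definite leading $r\times r$ block, so it is positive semidefinite.

Let $d\equiv\ell^\top S/\sigma_S$, so that $\|d\|^2=1-S^\top DS/\sigma_S^2<1$. The two expressions for $v^*$ give

$$-\kappa\,S^\top\phi^*=S^\top v^*/\sigma_S=\xi_0+d^\top\xi.$$

This is positive exactly when $\xi_0>0$. Solving for $\delta$ yields (13). The ratio of $\kappa$ to the candidate multiplier is $(1+\|\xi\|^2)^{1/2}+d^\top\xi$. This continuous function is unbounded above and attains its minimum $(1-\|d\|^2)^{1/2}$ at $\xi=-d/(1-\|d\|^2)^{1/2}$. This proves (14).

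(ii) Suppose that an admissible $\phi^*$ differs from $\phi$. By continuity, $\delta\ne0$ on some interval. There $\xi\ne0$, so the coefficient of $v$ in (13) is nonzero. Hence $(\lambda,\delta)$ has full column rank and the same column space as $(\lambda,DS)$. The projection onto this space is a smooth function of $(\lambda,\delta)$. It is therefore slow on the interval, a contradiction. *Q.E.D.*

**Proof of Theorem 6.** The true pair is admissible. Let $d\tilde Y_i\equiv dS_i/S_i$. By Itô's formula, up to a drift,

$$d\tilde Y=dY-\mathbf 1_nS^\top dY=\tilde\phi\,dP+d\tilde W,\qquad\tilde\phi\equiv\phi-\pi\mathbf 1_n,\qquad d\tilde W\equiv dW-\mathbf 1_nd\varepsilon.$$

This is the model (7)–(8), with first factor $\eta_1-\varepsilon$. Mark its quantities with tildes, and let $X$ include the spot covariance of $(\eta^\top,\varepsilon)^\top$. If $(\phi^*,\pi^*)$ is admissible, then (16) shows that $\phi^*-\pi^*\mathbf 1_n$ is admissible in this model with loadings $\lambda^*$. Theorem 1 gives $\phi^*-\pi^*\mathbf 1_n=\tilde\phi$.

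Take $a$ as in (B.1), with $i=1$. Then $a^\top\mathbf 1_n=0$ and $e_1^\top\tilde\Sigma a=0$. Also $a^\top(dY-\phi^*dP)=a^\top d\tilde W$. By (16), this has zero spot covariance with $d\varepsilon-(\pi^*-\pi)dP$. Thus

$$-(\pi^*-\pi)\,\tilde k^\top\tilde\Sigma a+\rho=0,\qquad\rho\equiv a^\top\lambda\,d[\eta,\varepsilon]/d\tau.$$

Lemma 2 gives $(\pi^*-\pi)\tilde\Sigma a=-\rho\tilde\phi$. The first coordinate shows that $\rho=0$, and therefore $\pi^*=\pi$. This holds on a dense set of dates, and hence everywhere. *Q.E.D.*

### C Auxiliary Lemmas

Use $(s_1,\dots,s_{n-1})$ as coordinates on $\mathcal S$. Let $\mathcal U$ be the countable set consisting of the functions $s_js_l$ and $s_js_lh_j(s_j)$, for $j,l\le n$, together with all their partial derivatives.

**Lemma C.1.** *Under Assumptions 1 and 2, the following holds on one event of probability one. Let $I$ be any interval, and let*

$$F(\tau,s)=\sum_mH_m(\tau)X_m(\tau)f_m(s) \tag{C.1}$$

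*be any finite sum in which $H_m$ is slow on $I$, $X_m$ is a coordinate of $X$, and $f_m\in\mathcal U$. If $F(\tau,S(\tau))=0$ on $I$, then $F=0$ on $I\times\mathcal S$.*

**Proof.** By (7) and (8), $dS=\operatorname{diag}(S)(\mathbf I_n+\phi k^\top)dW$. Since $k^\top\phi=-1$, the matrix $\mathbf I_n+\phi k^\top$ is idempotent, and its range is the orthogonal complement of $S$. Hence the range of $\operatorname{diag}(S)(\mathbf I_n+\phi k^\top)D^{1/2}$ is the orthogonal complement of $\mathbf 1_n$. Its first $n-1$ rows form a continuous matrix $\Gamma$ of rank $n-1$.

Each of the countably many processes $\Psi=X_lf(S)$, $f\in\mathcal U$, is a continuous semimartingale. By Itô's formula and $[X,B]=[\eta,B]=0$,

$$d[\Psi,B^\top]=X_l\,\nabla f(S)^\top\Gamma\,d\tau.$$

Discrete covariations converge uniformly in probability. A diagonal argument therefore gives a subsequence of $T$ and an event of probability one with two properties. For every such $\Psi$, $\sum_{t\le\tau T}\Delta_t\Psi\,\Delta_tB^\top$ converges uniformly in $\tau$ to $[\Psi,B^\top](\tau)$. In addition, $\sum_t|\Delta_t\Psi|^2$ and $\sum_t\|\Delta_tB\|^2$ remain bounded. This event does not depend on $I$ or on the $H_m$. Fix a path in it.

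Put $\Psi_m\equiv X_mf_m(S)$, so that $\sum_mH_m\Psi_m=0$ on $I$. Summing over the increments within a subinterval $I'\subset I$ gives

$$0=\sum_m\sum_tH_m\big(\tfrac{t-1}T\big)\Delta_t\Psi_m\,\Delta_tB^\top+\sum_m\sum_t\Psi_m\big(\tfrac tT\big)\Delta_tH_m\,\Delta_tB^\top.$$

The second term tends to zero by the Cauchy–Schwarz inequality, because $H_m$ is slow. In the first term, approximate $H_m$ uniformly by step functions. The error is controlled because $\sum_t|\Delta_t\Psi_m|\,\|\Delta_tB\|$ is bounded. In the limit,

$$\int_{I'}\nabla_sF(\tau,S(\tau))^\top\Gamma(\tau)\,d\tau=0.$$

The integrand is continuous, $I'$ is arbitrary, and $\Gamma$ has full row rank. Therefore $\nabla_sF(\tau,S(\tau))=0$ on $I$.

Each partial derivative of $F$ again has the form (C.1). By induction, all derivatives of $F(\tau,\cdot)$ vanish at $S(\tau)$. Since $F(\tau,\cdot)$ is real-analytic and $\mathcal S$ is connected, it vanishes identically. *Q.E.D.*

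**Lemma C.2.** *Let $n\ge3$. Let $f_1,\dots,f_n$ be smooth on $(0,1)$, let $L_1,\dots,L_n$ be affine, and let $Q$ be a polynomial of degree at most two. If $\sum_lL_l(s)f_l(s_l)+Q(s)=0$ on $\mathcal S$, then for each $j$ either $L_j=0$ on $\mathcal S$ or $f_j$ is rational.*

**Proof.** Fix $j$. For each $l\ne j$, choose $l'\notin\{j,l\}$ and let $\partial_l$ be the derivative in the direction $e_j-e_{l'}$. This direction is tangent to $\mathcal S$, with $\partial_ls_j=1$ and $\partial_ls_l=0$. Hence $\partial_l^2$ annihilates $L_l(s)f_l(s_l)$.

The operator $\prod_{l\ne j}\partial_l^2$ has order $d=2(n-1)\ge4$. It annihilates $Q$ and every summand with $l\neq j$. Applying it to the identity gives

$$L_j(s)f_j^{(d)}(s_j)+c_0f_j^{(d-1)}(s_j)=0$$

for a constant $c_0$. If $L_j$ is not a function of $s_j$ alone on $\mathcal S$, differentiate in a tangent direction that changes $L_j$ and fixes $s_j$. This gives $f_j^{(d)}=0$, so $f_j$ is a polynomial. Otherwise $L_jf_j$ is a function of $s_j$ whose $d$th derivative is zero. It is then a polynomial, so $L_j=0$ or $f_j$ is rational. *Q.E.D.*

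The last lemma records two standard results in the form used above.

**Lemma C.3** (Jacod and Protter, 2012, Theorems 5.4.2 and 3.4.1). *Let $z_t$ be the increments, on the grid $t/T$, of a continuous Itô semimartingale with locally bounded drift and continuous spot covariance $C$.*

*(i) The process*

$$\mathcal E_T(\tau)\equiv T^{1/2}\Big(\sum_{t\le\tau T}z_tz_t^\top-\int_0^\tau C\,du\Big)$$

*converges stably in law to a continuous process $\mathcal E$. Conditionally on the original $\sigma$-field, $\mathcal E$ is a centered Gaussian martingale, and the covariance of $\mathcal E_{jk}(\tau)$ and $\mathcal E_{lm}(\tau)$ is $\int_0^\tau(C_{jl}C_{km}+C_{jm}C_{kl})\,du$.*

*(ii) Uniformly in $\tau$,*

$$T\sum_{t\le\tau T}z_{j,t}z_{k,t}z_{l,t}z_{m,t}\to_p\int_0^\tau(C_{jk}C_{lm}+C_{jl}C_{km}+C_{jm}C_{kl})\,du.$$

## References

Anderson, T. W., and H. Rubin (1956): "Statistical Inference in Factor Analysis," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5, 111–150.

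Banafti, S., and T.-H. Lee (2022): "Inferential Theory for Granular Instrumental Variables in High Dimensions," arXiv:2201.06605.

Baumeister, C., and J. D. Hamilton (2023): "Uncovering Disaggregated Oil Market Dynamics: A Full-Information Approach to Granular Instrumental Variables," working paper, UCSD.

Föllmer, H. (1981): "Calcul d'Itô sans probabilités," *Séminaire de Probabilités XV*, 143–150.

Gabaix, X. (2011): "The Granular Origins of Aggregate Fluctuations," *Econometrica*, 79, 733–772.

Gabaix, X., and R. S. J. Koijen (2023): "In Search of the Origins of Financial Fluctuations: The Inelastic Markets Hypothesis," SSRN Working Paper 3686935.

Gabaix, X., and R. S. J. Koijen (2024): "Granular Instrumental Variables," *Journal of Political Economy*, 132, 2274–2303.

Hahn, J., N. He, Z. Liao, and W. Zhou (2026): "Granular Instrumental Variables: Estimation and Inference," arXiv:2606.14057.

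Jacod, J., and P. Protter (2012): *Discretization of Processes*. Springer.

Lewis, D. J. (2021): "Identifying Shocks via Time-Varying Volatility," *Review of Economic Studies*, 88, 3086–3124.

Norris, J. (1986): "Simplified Malliavin Calculus," *Séminaire de Probabilités XX*, 101–130.

Qian, E. (2023): "Heterogeneity-Robust Granular Instruments," arXiv:2304.01273, revised May 2026.

Ramachandran, G. G. (2026): "Inference with Granular Instruments in Large Panels," arXiv:2607.02095.

Rigobon, R. (2003): "Identification through Heteroskedasticity," *Review of Economics and Statistics*, 85, 777–792.

Sentana, E., and G. Fiorentini (2001): "Identification, Estimation and Testing of Conditionally Heteroskedastic Factor Models," *Journal of Econometrics*, 102, 143–164.

Stanley, M. H. R., et al. (1996): "Scaling Behaviour in the Growth of Companies," *Nature*, 379, 804–806.

van der Beck, P., L. Bretscher, and J. Z. Fu (2025): "A Bound on Price Impact and Disagreement," working paper.

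Wedin, P.-Å. (1972): "Perturbation Bounds in Connection with Singular Value Decomposition," *BIT*, 12, 99–111.
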